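# How far inhibition can enhance the dynamic range of excitable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much dynamic range can be gained by designing the inhibitory layer of an undirected excitatory-inhibitory excitable network. We treat the stochastic dynamics with $n\ge3$ states, without a mean-field approximation. If the dominant eigenvalue of the excitatory layer is at most one and $n$ is odd, the supremum of the response to a weak stimulus $\eta$, over all topologies and all inhibitory layers, is asymptotically $\sqrt{\eta/(n-1/2)}$. For even $n$, we determine the optimal dynamic range at small response thresholds to within 0.67 dB. Outside this eigenvalue condition, inhibition can give an unbounded gain. On a chain of $N_e$ excitatory nodes with unit weights, one inhibitory node per four excitatory nodes raises the dynamic range from $O(1)$ to $10\log_{10}N_e+O(1)$ dB. No inhibitory layer on this chain does better by more than a constant.

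## I. Introduction

Networks of excitable elements are a standard description of sensory tissue. Coupling amplifies weak inputs, while collisions between excitations limit the response to strong ones. As a result, a network can have a much wider dynamic range than a single element [1,2].

Kinouchi and Copelli [3] found that the dynamic range of a random network peaks at the critical point, where the response $F$ grows as the square root of the stimulus $\eta$. Larremore, Shew and Restrepo [4] located this point at dominant eigenvalue one, and argued that homogeneous networks perform best. Zhang and Pei [5] refined the criterion by using the non-backtracking matrix. These calculations all treat the inputs of a node as independent.

Pei *et al.* [6] extended the theory to networks with an excitatory layer (E-layer) and an inhibitory layer (I-layer). In their expansion at eigenvalue one, inhibition only increases the coefficient in $\eta\propto F^2$. They therefore proposed to cut excitatory nodes off from the I-layer, and took the complete cut as the upper bound on the improvement. Gollo, Copelli and Roberts [7] also found that inhibition has little effect on dynamic range. Under a different update rule, however, Larremore *et al.* [8] showed that inhibition can prolong activity.

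The stochastic model of Ref. [6] is not monotone. Blocking one excitation leaves nodes at rest that would have been refractory, and this may save a later excitation. An I-layer might therefore increase the response through correlations that the expansion omits.

In this paper we prove limits on this effect and give an example in which it is unbounded. All networks are undirected and have $n\ge3$ states. Section II defines the model. In section III we consider E-layers with eigenvalue at most one or slightly above, and bound the weak-stimulus response uniformly over both layers. The bound has the best constant for odd $n$. In section IV we turn to degree at most $K\ge3$ and weights up to the non-backtracking critical value $1/(K-1)$, where we show that no I-layer beats the square-root law. In section V we show that it can be beaten for $K=2$. There, cutting a suitable I-layer reduces the dynamic range by $10\log_{10}N_e+O(1)$ dB. Section VI discusses what remains open.

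## II. The Two-Layer Stochastic Model

We use the model of Ref. [6] on a finite network. State $0$ is rest, state $1$ is firing, and states $2,\dots,n-1$ are refractory. Nonzero states advance cyclically, so two firings of a node are at least $n$ steps apart. Link weights are symmetric and lie in $[0,1]$, and there are no self-links.

At each step, each direction of each link is *open* with probability equal to its weight, and each node receives a stimulus with probability $\eta>0$. All these events are independent. A node fires at time $t+1$ exactly when:

1. it rests at time $t$;
2. no inhibitory node firing at $t$ has an open link to it;
3. it receives a stimulus at $t+1$, or an excitatory node firing at $t$ has an open link to it.

The network starts at rest. The time averages of its law converge to a stationary law, which we use unless we refer to the initial state. Let $p_i$ be the stationary firing probability of node $i$. An overline denotes the average over the $N_e$ excitatory nodes, so the response is $F=\overline p$.

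As in Refs. [4,6], we set the upper stimulus to one and define the dynamic range at response threshold $F_*$ by
$$\Delta=-10\log_{10}\eta_{low},\qquad \eta_{low}=\inf\{\eta:F(\eta)\ge F_*\}.\tag{1}$$
Since $F\le F(1)=1/n$, the customary threshold is $F_*=0.1/n$. The definition with two thresholds is treated at the end of section V.

We write $A$ for the weighted adjacency matrix of the E-layer, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Implied constants may depend on $n$. We will use Harris's inequality [9]: bounded increasing functions of independent random variables have nonnegative covariance.

## III. Networks with Arbitrary Topology

Suppose that the dominant eigenvalue of $A$ is at most $\lambda$, where $\lambda\ge1$. The I-layer is unrestricted. Put $\varepsilon=\sqrt\eta+\lambda-1$, and let $\Phi_c$ be the positive root of
$$c\,\Phi_c^2=(\lambda-1)\Phi_c+\eta.\tag{2}$$
Set $c_n=n-\frac12$ for odd $n$ and $c_n=n-1$ for even $n$. We will show that $F\le(1+o(1))\Phi_{c_n}$ as $\varepsilon\to0$, uniformly over networks. The method is to count the signals that must be lost.

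*Lost signals.* All indices in this section are excitatory. Let $x_i^t$ indicate a firing, so that $r_i^t=1-\sum_{k=0}^{n-2}x_i^{t-k}$ indicates rest. Write $\mathbb E_t$ for expectation given the history of both layers up to time $t$, and put
$$h^t=Ax^t,\qquad a=Ap,\qquad y^t=\mathbb E_{t-1}x^t.$$
Given the history up to $t-1$, the coordinates of $x^t$ are independent.

Let $Z_i^t$ count the excitatory nodes that fire at $t$ and have an open link to $i$. Then $x_i^{t+1}$ is at most the stimulus indicator plus $r_i^t(Z_i^t\wedge1)$. Hence $y^{t+1}\le\eta+h^t$, and the loss $\ell_i=\eta+a_i-p_i$ satisfies
$$\ell_i\ \ge\ \sum_{k=0}^{n-2}\mathbb E[x_i^0h_i^k]+\mathbb E[r_i^0(Z_i^0-1)_+]\ \ge\ \mathbb E(Z_i^0-1)_+.\tag{3}$$
The sum counts signals sent to nodes that are not at rest, and the next term counts simultaneous arrivals. On the other hand, the eigenvalue condition gives
$$\overline{p\ell}\le\eta\,\overline p+(\lambda-1)\overline{p^2}.\tag{4}$$

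*A first bound.* Let $\psi(x)=x-1+e^{-x}$. On $[0,\infty)$ this function is convex, increasing and 1-Lipschitz, and $\psi(x)\ge x^2/3$ on $[0,1]$. If $Z$ is a sum of independent Bernoulli variables with means $b_j$, then
$$\mathbb E(Z-1)_+=\sum_j b_j-1+\prod_j(1-b_j)\ge\psi\Big(\sum_j b_j\Big)-\tfrac12\sum_j b_j^2,\tag{5}$$
because $0\le e^{-b}-(1-b)\le b^2/2$. Thus $\mathbb E\psi(h_i^0)\le\ell_i+d_i/2$, where $d_i=\sum_jA_{ij}^2p_j$.

To bound $d$, we use the loss of signals returned along a link. The event that $i$ fires at time $0$ with an open link to $j$ has probability $A_{ij}p_i=q_{ij}+q'_{ij}$, where $q_{ij}$ is the part in which $j$ fires at time $1$. Signals that are not followed by a firing are lost, so $\sum_iq'_{ij}\le\ell_j$. The term $k=1$ of Eq. (3), present because $n\ge3$, gives $\sum_jA_{ij}q_{ij}\le\ell_i$. By symmetry,
$$\sum_{i,j}p_ip_jA_{ij}^2\le2\sum_{i,j:\,p_j\le p_i}p_jA_{ij}(q_{ij}+q'_{ij})\le4\sum_ip_i\ell_i.$$
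Therefore $\overline{pd}\le4\overline{p\ell}$ and $\overline{p\,\mathbb E\psi(h^0)}\le3\overline{p\ell}$.

Since $p_i\le a_i+\eta$, Jensen's inequality gives $p_i^2/3\le\mathbb E\psi(h_i^0)+\eta$. With Eq. (4), we obtain $\overline{p^3}\le12\eta\,\overline p+9(\lambda-1)\overline{p^2}$. Hence
$$F\le\big(\overline{p^3}\big)^{1/3}\le\sqrt{12\eta}+9(\lambda-1).\tag{6}$$

We record three consequences. For $\varepsilon\le1$ and $0<\tau\le1$,
$$\overline{pd}=O(\varepsilon^3),\qquad \overline{p\,\mathbb E(h^0-\tau)_+}=O(\varepsilon^3/\tau),\qquad\overline{(a-p)^2}=O(\varepsilon^3).\tag{7}$$
The second uses $(h-\tau)_+\le3\psi(h)/\tau$. For the third, the spectrum of $A$ lies in $[-\lambda,\lambda]$, so
$$\overline{(\lambda p-a)^2}\le2\lambda\,\overline{p(\lambda p-a)}\le2\lambda\big[(\lambda-1)\overline{p^2}+\eta\,\overline p\big].$$

*Normalized activity.* Now we improve the constant in Eq. (6). Take any sequence of networks and parameters with $\varepsilon\to0$ and $F\ge\Phi_{c_n}$. It suffices to prove that $F/\Phi_{c_n}\to1$ along a subsequence. Below, $\lim$ is taken along a subsequence on which the countably many quantities concerned converge, possibly to infinity.

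We have $\varepsilon/(2c_n)\le\Phi_{c_n}\le\varepsilon$. By Eqs. (6) and (7), $\overline{p|a-p|}=O(\varepsilon^{5/2})$, and both $\overline{p^2}$ and $\overline{pa}$ are of exact order $\varepsilon^2$. On the nodes with $p_ia_i>0$, define
$$\pi_i=\frac{p_ia_i}{\sum_jp_ja_j},\qquad P_{ij}=\frac{A_{ij}p_j}{a_i},\qquad X_i^t=\frac{x_i^t}{p_i},\qquad Y_i^t=\frac{y_i^t}{p_i}.$$
The matrix $P$ is stochastic and reversible with respect to $\pi$, and $(PX^t)_i=h_i^t/a_i$.

For random vectors, put $\langle f,g\rangle=\sum_i\pi_i\mathbb E[f_ig_i]$ and $\|f\|=\langle|f|,1\rangle$. Write $f\simeq g$ if $\lim\|f-g\|=0$. Call $f\ge0$ *tame* if $\lim\|(f-R)_+\|$ tends to zero as the integer $R$ grows. Both notions are preserved by $P$ and by conditional expectation.

Since $\mathbb E|a_iy_i^1-p_ih_i^0|\le p_i(|a_i-p_i|+\eta+\ell_i)$, we have
$$Y^{t+1}\simeq PX^t.\tag{8}$$
Moreover, $PX^0$ is tame. In $\overline{p\,\mathbb E(h^0-Ra)_+}$, the nodes with $a_i\le\varepsilon/\sqrt R$ contribute at most $\overline p\,\varepsilon/\sqrt R$. The others contribute $O(\varepsilon^2/\sqrt R)$, by Eq. (7) with $\tau=\varepsilon\sqrt R$. By Eq. (8), $Y^0$ is tame too.

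*Truncated correlations.* Equation (8) controls only first moments, while Eq. (3) contains products. We therefore introduce
$$[f,g]=\sup_R\,\lim\langle f\wedge R,\,g\wedge R\rangle,$$
which is unchanged under $\simeq$. Suppose that $f_R,g_R\ge0$, and that $\lim\|f_R-f\|$ and $\lim\|g_R-g\|$ tend to zero as $R\to\infty$. Then
$$[f,g]\le\liminf_{R\to\infty}\,\lim\langle f_R,g_R\rangle,\tag{9}$$
because $\langle f\wedge Q,g\wedge Q\rangle\le\langle f_R,g_R\rangle+Q\|f_R-f\|+Q\|g_R-g\|$ for every $Q$.

We need two rules. First, $(Pf)\wedge R\ge P(f\wedge R)$. Reversibility and Eq. (9) then give, for tame $f$ and $g$,
$$[Pf,g]\ge[f,Pg].\tag{10}$$
Second, let $B,B'$ be nonnegative deterministic matrices such that $f=BX^0$ and $g=B'X^0$ are tame. Apply Harris's inequality to $f_i\wedge R$ and $g_i\wedge R$, conditionally on the history up to time $-1$. Equation (9), with $f_R=\mathbb E_{-1}(f\wedge R)$ and $g_R=\mathbb E_{-1}(g\wedge R)$, yields
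$$[BX^0,B'X^0]\ge[BY^0,B'Y^0].\tag{11}$$

Set $w_i=(p_i/2\varepsilon)\wedge1$, and $\beta(j,k)=[wP^jX^0,P^kX^0]$ for $j,k\ge1$. By Eqs. (8) and (11) and stationarity,
$$\beta(j,k)\ge\beta(j+1,k+1).\tag{12}$$

*The terms of the loss.* We multiply Eq. (3) by $w_i$, average over $i$, and divide by $\overline{pa}$. The $k$th term becomes $\langle wX^0,PX^k\rangle$.

For $k=0$ this equals $\langle wY^0,PY^0\rangle$, by conditional independence and $P_{ii}=0$. Its limit is at least $\beta(1,2)$. For $k\ge1$ it equals $\langle P(wX^0),\mathbb E_0X^k\rangle$, and $\mathbb E_0X^k\simeq P^kX^0$ by Eq. (8). Its limit is therefore at least
$$[P(wX^0),P^kX^0]\ge[P(wY^0),P^kY^0]\ge[wY^0,P^{k+1}Y^0]=\beta(1,k+2).$$

For the simultaneous arrivals, put $\hat Y_i=(y_i^0\wedge\sqrt\varepsilon)/p_i$. Then $\hat Y\simeq Y^0$, since
$$\overline{a\,\mathbb E(y^0-\sqrt\varepsilon)_+}\le\overline{p|a-p|}+\eta\,\overline p+\overline{p\,\mathbb E(h^0-\sqrt\varepsilon)_+}=O(\varepsilon^{5/2}).$$
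Given the history up to time $-1$, $Z_i^0$ is independent of $r_i^0$. It is then a sum of independent Bernoulli variables with means $A_{ij}y_j^0$. We lower these means to $A_{ij}p_j\hat Y_j$ and apply Eq. (5). With $G=(P\hat Y)\wedge R$, this gives
$$\mathbb E[r_i^0(Z_i^0-1)_+]\ge\mathbb E[r_i^0\psi(a_iG_i)]-\tfrac12\sqrt\varepsilon\,d_i.$$
The last term is negligible, because $\overline{wd}=O(\varepsilon^2)$.

The nodes with $p_i>\sqrt\varepsilon$ or $|a_i-p_i|>\varepsilon^{1/4}p_i$ contribute $O(\varepsilon^{5/2})$ to $\overline{p^2}$, by Eqs. (6) and (7). Their $\pi$-measure thus tends to zero. On the other nodes, $\mathbb P(r_i^0=0)=(n-1)p_i\to0$, and for fixed $R$ we have uniformly
$$\mathbb E[r_i^0\psi(a_iG_i)]\ge\tfrac12p_ia_i\big(\mathbb EG_i^2-o(1)\big).$$
By Eq. (9), the normalized contribution is at least $\frac12[wPY^0,PY^0]=\frac12\beta(2,2)$ in the limit. Altogether,
$$\lim\frac{\overline{w\ell}}{\overline{pa}}\ge\tfrac12\beta(2,2)+\sum_{k=1}^{n-1}\beta(1,1+k).\tag{13}$$

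*Reduction to period two.* The spectrum of $P$ lies in $[-1,1]$. Splitting $PX^0$ at height $Q$ gives
$$\|P^{M+2}X^0-P^MX^0\|\le2\|(PX^0-Q)_+\|+Q\max_{|x|\le1}|x|^{M-1}(1-x^2).$$
So the limit of the left side tends to zero as $M\to\infty$.

Fix $R$, and put $u=(P^MX^0)\wedge R$ and $v=(P^{M+1}X^0)\wedge R$. By Eq. (12), we may shift the first argument of each $\beta(j,j+k)$ in Eq. (13) to $M$ or to $M+1$. Up to an error that vanishes as $M\to\infty$, this term is at least $\lim\langle w,(u^2+v^2)/2\rangle$ for even $k$, and at least $\lim\langle w,uv\rangle$ for odd $k$.

Let $s=(u+v)/2$ and $s'=(u-v)/2$, so that $|s'|\le s$. The integrands add up to
$$\big(n-\tfrac12\big)s^2-\tfrac12(-1)^ns'^2\ \ge\ c_ns^2\ \ge\ c_n(2s-1).$$
Every coordinate of $P^MX^0$ has mean one, so $\langle w,s\rangle\ge\langle w,1\rangle-\|(PX^0-R)_+\|$. Letting $M\to\infty$ and then $R\to\infty$, we obtain
$$\overline{w\ell}\ge c_n\overline{wpa}-o(\varepsilon^2)=c_n\overline{wp^2}-o(\varepsilon^2).\tag{14}$$

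*The upper bound.* Since $p\ge2\varepsilon w$, Eqs. (4) and (14) give $\overline{\Gamma(p)}\le o(\varepsilon^3)$, where
$$\Gamma(x)=x\big[c_nx(x\wedge2\varepsilon)-(\lambda-1)x-\eta\big].$$
Write $\Phi=\Phi_{c_n}$. We claim that $\Gamma(x)\ge(c_n\Phi^2+\eta)(x-\Phi)$ for $x\ge0$. For $x\le2\varepsilon$, this follows from $\Gamma(x)=x(c_nx+\eta/\Phi)(x-\Phi)$. For $x>2\varepsilon$, the bracket is at least $2\varepsilon^2\ge c_n\Phi^2+\eta$. Averaging over nodes gives $F\le\Phi+o(\varepsilon)$, as required.

*The lower bound.* Take the complete graph with weights $\lambda/(N_e-1)$ and no I-layer. Let $N_e\to\infty$ at fixed $\eta$ and $\lambda$. The conditional variance of the firing fraction $\rho^t$ is at most $1/N_e$. Every weak limit of the stationary process is therefore supported on two-sided sequences satisfying
$$\rho^{t+1}=\Big(1-\sum_{k=0}^{n-2}\rho^{t-k}\Big)\big(1-(1-\eta)e^{-\lambda\rho^t}\big).$$
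The supremum $\mu$ of such a sequence obeys $\psi(\lambda\mu)\le\eta+(\lambda-1)\mu$. Thus $\mu=O(\varepsilon)$, and $\rho^{t+1}-\rho^t=O(\varepsilon^2)$. With $c=n-\frac12$, expansion gives
$$\rho^{t+1}-\rho^t=(c\rho^t+\eta/\Phi_c)(\Phi_c-\rho^t)+O\big(\varepsilon^2(\rho^t+\eta)\big).$$

Fix $\delta>0$ and take $\varepsilon$ small. The increment is at least $\delta\eta/2$ whenever $\rho^t\le(1-\delta)\Phi_c$. Suppose that some $\rho^t\le(1-2\delta)\Phi_c$. Then $\rho^{t-1}\le(1-\delta)\Phi_c$, and so $\rho^{t-1}\le\rho^t-\delta\eta/2$. Repeating this backward in time contradicts $\rho\ge0$. Hence $\liminf_{N_e\to\infty}F\ge(1-2\delta)\Phi_c$.

We have proved the following.

**Theorem 1.** *Fix $n\ge3$. For $\lambda\ge1$, let $F_{\sup}(\eta,\lambda)$ be the supremum of the response over all finite undirected E-I networks whose E-layer has dominant eigenvalue at most $\lambda$. As $\eta\to0$ and $\lambda\to1$,*
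$$(1-o(1))\,\Phi_{n-1/2}\le F_{\sup}(\eta,\lambda)\le(1+o(1))\,\Phi_{c_n}.\tag{15}$$
*In particular, as $F_*\to0$, the supremum of the dynamic range over networks with eigenvalue at most one satisfies*
$$-10\log_{10}\!\big[(n-\tfrac12)F_*^2\big]-o(1)\le\Delta_{\sup}\le-10\log_{10}\!\big[c_nF_*^2\big]+o(1).\tag{16}$$

The two sides of Eq. (16) agree for odd $n$, and differ by less than 0.67 dB for even $n$. The condition $n\ge3$ cannot be dropped. For $n=2$, two nodes joined by a unit link have eigenvalue one and pass an excitation back and forth forever, so $F=1/2$ for every $\eta>0$.

## IV. Networks with Bounded Degree

A signal cannot return at once along the link on which it arrived. For degree $K$ and weight $S$, the non-backtracking criterion [5] therefore places the critical point at $(K-1)S=1$. A regular E-layer then has eigenvalue $K/(K-1)$, so it needs a separate analysis.

First let the E-layer have degree at most $K\ge3$ and weights at most $1/(K-1)$. We use a message-passing bound of the kind given in Ref. [10]. Start from rest. Every excitatory firing ends a non-backtracking path of open links in the E-layer, traversed at consecutive times, that begins at a stimulus.

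Let $q_t$ be the largest probability, over neighbors $j$ and $i$, that such an open path reaches $j$ at time $t$ without arriving from $i$. These events are increasing and do not involve the I-layer. Harris's inequality gives
$$q_{t+1}\le1-(1-\eta)\Big(1-\frac{q_t}{K-1}\Big)^{K-1}\le\eta+q_t-\frac{q_t^2}{4}.$$
Since $q_0=0$, induction gives $q_t\le2\sqrt\eta$. Thus, for every I-layer,
$$F\le\eta+\frac{2K}{K-1}\sqrt\eta\le\eta+3\sqrt\eta.\tag{17}$$
The quadratic term comes from signals that merge and continue in the same direction. It is absent for $K=2$, where the critical weight is one.

Next we consider unit weights *without inhibition*, again starting from rest. We compare the firing counts of neighbors; see Ref. [11] for such comparisons in the unstimulated model. Let $\tau_i(M)$ be the time of the $M$th firing of $i$. For neighbors $i$ and $j$, we claim that $|\tau_i(M)-\tau_j(M)|\le1$. Indeed, if $\tau_i(M)=t$, then by induction $j$ has completed $M-1$ firings by time $t-n+1$. Unless it has already fired again, it rests at $t$ and fires at $t+1$.

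Since $n\ge3$, it follows that an $M$th firing occurs at a stimulus or immediately after the $M$th firing of a neighbor. We trace it back to a stimulus, wait at that node back to its previous firing, and repeat. So if $i$ fires $M$ times by time $T$, some walk ending at $(i,T)$ meets $M$ stimuli and pauses between each two of them.

For degree at most $K$, there are at most $(K+1)^T$ walks and $2^T$ sets of stimulus times. The probability is at most $(2K+2)^T\eta^M$. Letting $T\to\infty$ with $M/T$ fixed gives
$$F\le\frac{\ln(2K+2)}{\ln(1/\eta)}.\tag{18}$$
Therefore all purely excitatory networks with unit weights and degree at most $K$ have dynamic range bounded in terms of $K$ and $F_*$.

On a chain we can use Hammersley's count of increasing sequences [12]. Along the stimuli $(k,t)$, both $t+k$ and $t-k$ increase strictly, and each has at most $2T$ possible values. The probability is at most $\binom{2T}{M}^2\eta^M\le(2eT\sqrt\eta/M)^{2M}$. Hence, for every chain length,
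$$F\le2e\sqrt\eta,\tag{19}$$
in agreement with the square-root law of Ref. [2].

## V. Enhancing Dynamic Range by Adding Inhibition

On a chain, the response is limited by head-on annihilation of waves. We now build an I-layer that removes waves moving to the left before they can annihilate many waves moving to the right. The idea of selecting a direction by asymmetric inhibition goes back to Barlow and Levick [13]. Here it must be done with undirected links, and with inhibitory nodes that are themselves refractory and stimulated.

The E-layer is the chain $0,1,\dots,N_e-1$, with $N_e=4m$. For $0\le j<m$, we join one inhibitory node $z_j$ to
$$4j,\qquad4j+1,\qquad4j+3.\tag{20}$$
All weights are one. The maximum degree is three, and there are no links inside the I-layer. We call the nodes $4j,\dots,4j+3$, together with $z_j$, a *block*. Within a block we subtract $4j$ from positions and times, and name the nodes $0,1,2,3,z$.

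An isolated wave from the right fires node 3, then fires 2 and $z$ together, and is blocked at node 1. An isolated wave from the left fires 1 and $z$ together. It passes, because its next node, 2, is not linked to $z$.

Trains of waves can defeat this mechanism, so we have to control them. Fix $0<\gamma<1$, let $N_e$ be large, and assume $1/N_e\le\eta\le N_e^{-\gamma}$. Constants may now depend on $\gamma$.

*Back waves.* Call an excitatory firing $(k,t)$ *backward* if $(k-1,t-1)$ is not a firing. If it is not at a stimulus, then $(k+1,t-1)$ is a firing. That firing is backward too, since $k$ cannot fire at $t-2$. Continuing in this way, we reach a first stimulus, the *source*. The number of steps is the *age* of the firing.

The backward firings with a given source form a *back wave*. They occupy consecutive nodes on a line $k+t=\text{const}$. A back wave *crosses* a block if it contains firings of nodes 3, 2 and 1.

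We will use one observation twice. Suppose that $k$ fires at time $u$, and that $k+1$ is not inhibited but fails to fire at $u+1$. Then $k+1$ fired during $[u-n+2,u]$. That firing was backward, because $k$ did not fire during $[u-n+1,u-1]$.

Suppose now that a back wave crosses a block and fires node 1 at time $t$. We claim:

> **(C)** Either $z$ has a stimulus during $[t-n,t-2]$, or node 1 or 2 has a backward firing during $[t-2n,t-3]$.

Node 3 fired at $t-2$, but $z$ did not fire at $t-1$. So $z$ fired at some $s\in[t-n,t-2]$. If it had no stimulus then, node 0 or 1 fired at $s-1$. Node 3 is excluded by its firing at $t-2$.

If node 0 fired at $s-1$ and node 1 did not fire at $s$, the observation proves (C), since $z$ did not fire at $s-1$. Otherwise node 1 fired at some $u\in\{s-1,s\}$, and necessarily $u\in\{t-n-1,t-n\}$. Node 2 is never inhibited, and it cannot fire at $u+1$ because it fires at $t-1$. The observation again proves (C).

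The backward firing in (C) lies on an earlier line $k+t=\text{const}$, so it has a different source.

*Crossings are rare.* Fix an integer $M\ge2+2/\gamma$ and put $D=8M+8$. Call a backward firing *old* if its age is at least $D$. The *box* of $(k,t)$ consists of the blocks meeting $[k,k+2D]$, during the times $[t-2D-2nM,t]$.

If $(k,t)$ is old, its wave has crossed at least $2M$ blocks inside $(k,k+D]$. In each of these blocks we apply (C). If the new back wave also crosses that block, we apply (C) again, up to $M$ times in all.

Suppose that none of the backward firings so found is old. Then all their sources lie in the box, and we claim that the box contains at least $M$ stimuli. This is clear if some block uses $M$ applications. Otherwise each of the $2M$ blocks contains a stimulus at its inhibitory node, or an end of a back wave whose source is in the box. One stimulus accounts for at most two blocks, which proves the claim.

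So an old firing has either $M$ stimuli in its box, or another old firing strictly to its right and at most $D+2nM$ steps earlier. The second alternative can be repeated at most $N_e$ times. Thus one of $O(N_e^2)$ specified boxes contains $M$ stimuli. A given point is therefore an old firing with probability $O(N_e^2\eta^M)=O(\eta^2)$.

Call a backward firing *exceptional* if its wave has crossed a block by the time of that firing. By (C), this requires an old firing or two distinct stimuli within bounded distance. Hence
$$\mathbb P\big((k,t)\text{ is exceptional}\big)=O(\eta^2).\tag{21}$$
Any other backward firing at node 0 or 1 has its source at a node at most 2. At node 2 or 3, its source is at a node at most 6. In particular, a given point is a backward firing with probability $O(\eta)$, and so
$$p_{k+1}\le p_k+O(\eta).\tag{22}$$

*Passage to the right.* The *lane* of a point $(k,t)$ of the chain is $t-k$. A firing that is not backward follows a firing of the preceding node in the same lane. Put $g=n+2$. We claim:

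> **(P)** Suppose that a block has no excitatory firing in lanes $-g,\dots,-1$, and that $z$ has no stimulus during $[2-n,0]$. If node 0 receives an excitatory signal or a stimulus at time 0, then nodes 0, 1, 2, 3 all fire in lane 0.

A firing of $z$ during $[2-n,0]$ would need an excitatory firing in one of the empty lanes, so there is none. Each excitatory node is at rest when the wave arrives. Thus node 0 fires at time 0, and nodes 1 and $z$ fire at time 1. At time 2, node 2 fires and $z$ cannot. So node 3 fires at time 3.

Let $k_j=4j+3$. Let $Q_j$ be the event that $k_j$ fires in lane 0 but not in lanes $-g,\dots,-1$. Put $b_j=\mathbb P(Q_j)\le p_{k_j}$. We compare $b_j$ with $b_{j+L}$, where $L=\lceil\eta^{-1/2}\rceil$, and call the blocks $j+1,\dots,j+L$ the *stretch*. By Eq. (21), at a cost $O(L\eta^2)$ in probability, we may assume that the stretch has no exceptional firing in lanes $-g,\dots,1$.

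*Survival.* A source at node $k'$ in lane $c$ reaches node $k$ in lane $c+2(k'-k)$. We count the possible sources of nonexceptional backward firings in lanes $-g,\dots,-1$ of one block. There are $g$ at node 0, $g+2$ at node 1, $g+4$ at node 2, and at most $g+2$ at each of nodes $3,\dots,6$. Adding the $n-1$ points at $z$ from (P) gives at most $8n+27$ points per block.

If $Q_j$ holds and none of these points is stimulated for any block of the stretch, then lanes $-g,\dots,-1$ stay empty. Repeated use of (P) gives $Q_{j+L}$. All but $O(1)$ of the points occur after time $k_j$, so their stimuli are independent of $Q_j$. Therefore
$$\mathbb P(Q_j\cap Q_{j+L})\ge b_j-(8n+27)L\eta\,p_{k_j}-O(\eta).\tag{23}$$

*Creation.* Let $H_j$ be the event that $k_j$ has no firing in lanes $-g,\dots,1$. It is disjoint from $Q_j$ and has probability at least $1-(n+4)p_{k_j}$.

Let $\Omega$ contain all possible sources of nonexceptional backward firings in these lanes of the stretch. Add to it the points $(z,s)$, $2-n\le s\le2$, of each block of the stretch. Then $|\Omega|=O(L)$.

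Suppose that $H_j$ holds and that $\Omega$ contains exactly one stimulus, in lane 0 at node 0, 2 or 3 of a block of the stretch. Beyond its source, its back wave occupies only lanes $2,4,\dots$. So lanes $-g,\dots,-1$ and lane 1 stay empty, and lane 0 is empty to the left of the stimulus.

If the stimulus is at node 0, then (P) applies. If it is at node 2 or 3, only a firing of $z$ at time 2 could stop it in this block. That would require node 0 to fire in lane 1, node 1 in lane 0, or node 3 in lane $-2$, and all three are excluded. In every case (P) carries the wave through the remaining blocks, so $Q_{j+L}$ holds.

Of the $3L$ possible stimuli, at least $3L-1$ occur after time $k_j+1$ and are independent of $H_j$. Pairs of stimuli in $\Omega$ have total probability $O(L^2\eta^2)=O(\eta)$. Hence
$$\mathbb P(H_j\cap Q_{j+L})\ge3L\eta\big[1-(n+4)p_{k_j}\big]-O(\eta).\tag{24}$$

*Balance.* We add Eqs. (23) and (24). Since $11n+39\le24n$,
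$$b_{j+L}-b_j\ge L\eta\,(3-24n\,p_{k_j})-O(\eta).$$
Now we sum over $0\le j<m-L$. The left side is at most $L$. We divide by $mL\eta$, noting that $1/L$ and $L/m$ are $O(\sqrt\eta)$. By Eq. (22), $F\ge m^{-1}\sum_jp_{k_j}-O(\eta)$. We arrive at
$$F\ge\frac1{8n}\Big(1-\frac4{3N_e\eta}\Big)-O(\sqrt\eta).\tag{25}$$
For $\eta\ge8/N_e$, the main term is at least $5/(48n)$, which exceeds $0.1/n$.

Finally, take any I-layer on the same chain. A non-backtracking path is straight, so a firing $(k,t)$ requires a stimulus at one of the $N_e$ points $(k',t-|k-k'|)$. Thus
$$F\le N_e\eta.\tag{26}$$
In particular, there is no self-sustained excitatory activity. Equations (19), (25) and (26) give our second result.

**Theorem 2.** *Fix $n\ge3$, $0<\gamma<1$ and $F_*=0.1/n$. For all sufficiently large $N_e=4m$, the unit-weight chain with the I-layer (20) has $F(\eta)\ge F_*$ throughout $8/N_e\le\eta\le N_e^{-\gamma}$. Its dynamic range satisfies*
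$$10\log_{10}(N_e/8)\le\Delta\le10\log_{10}(10nN_e),\tag{27}$$
*and the upper bound holds for every I-layer on this chain. If all links between the two layers are cut, then $\Delta\le20\log_{10}(20en)$.*

The gain comes from an increase of the excitatory response itself. At $\eta=8/N_e$, the response with inhibition exceeds the response without it by a factor of order at least $\sqrt{N_e}$.

The gain does not depend on setting the upper stimulus to one. Take $N_e$ divisible by 28, and add $N_e/7$ isolated excitatory nodes to the chain. Equation (25) gives $F>0.1/n$ at $\eta=20/N_e$ for large $N_e$. Also $F\le7/(8n)+\eta/8$, so reaching $0.9/n$ requires $\eta\ge0.2/n$. The usual 10%–90% dynamic range is then $10\log_{10}N_e+O(1)$, and it is bounded after the cut.

One can also obtain a graded response. Put equal numbers of excitatory nodes into disjoint chains of each length $2^2,\dots,2^J$, each with the I-layer (20). For large $J$ and $\eta=2^{-b}$, with integer $\gamma J\le b\le J-3$, Theorem 2 and Eq. (26) give
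$$\frac{J-b-2}{10n}\le(J-1)F\le\frac{J-b}{n}+2.$$
On this range, $F$ follows a logarithmic law up to constant factors.

## VI. Conclusions and Discussions

We have studied how far an I-layer can enhance the dynamic range of undirected stochastic excitable networks with $n\ge3$ states. When the E-layer has eigenvalue at most one and $n$ is odd, no design improves asymptotically on the large complete excitatory network at small response thresholds. This is a rigorous counterpart, over all topologies and all I-layers, of the mean-field conclusions of Refs. [4,6]. At the non-backtracking critical weight, a square-root bound still holds for every degree $K\ge3$.

The unit-weight chain behaves differently. Its eigenvalue is close to two, so it lies outside the expansion of Ref. [6], although its waves have branching ratio one. On this chain the strategy of cutting the I-layer is reversed. A sparse I-layer gains $10\log_{10}N_e+O(1)$ dB, which is the most that any I-layer can gain there. By Eq. (18), no purely excitatory network with unit weights and bounded degree has an unbounded dynamic range.

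Two questions remain. For even $n$, we have not closed the gap between $n-1$ and $n-\frac12$, which comes from modes of period two. Also, Theorem 1 compares every network with the best E-layer. It does not decide whether, for each individual E-layer with eigenvalue at most one, inhibition can raise the response by more than a factor depending only on $n$.
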